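# To Follow or to Leave: The Price of Protecting a Baseline That Keeps Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline-to-online bandit algorithms protect a baseline arm that is frozen before online interaction. With $K$ arms and tolerance $\epsilon$ per round, this adds $\widetilde O(K/\epsilon)$ to the regret. We determine the price when the baseline is itself a learning algorithm. The learner must inherit every regret tail bound that the baseline satisfies when run alone, up to $\epsilon t$ in regret at time $t$ and up to a factor $2$ plus $\delta$ in failure probability.

Suppose that $K\ge4$, that $\epsilon$ and $\delta$ are small, that $T\ge K/\epsilon^2$, and that each arm has at most a small multiple of $1/\epsilon$ offline samples. For the worst baseline and sub-Gaussian rewards, the minimax regret is $\widetilde\Theta(\sqrt{KT}+\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta\})$. For unit-variance Gaussian rewards it is $\widetilde\Theta(\sqrt{KT}+\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta,\sqrt K\})$. The rate $K^{3/2}/\epsilon$ is attained by sequential sample amplification and matched by a channel-coding construction. In contrast, every per-arm index rule, including the hybrid LCB rule, can be protected at price $\widetilde O(K/\epsilon)$, for every horizon and offline allocation.

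## 1 Introduction

A learner that starts with offline data can act on those data at once or explore for something better. Anonymous (2026) resolve this choice with Conservative Optimism with Pessimistic Baseline (COPB). COPB selects an arm by the offline lower-confidence-bound (LCB) rule. It then uses the budget of Wu et al. (2016) to decide when an upper-confidence-bound (UCB) action is affordable. Its regret at time $t$ exceeds that of the selected arm by at most $\epsilon t$, and its total regret is $\widetilde O(\sqrt{KT}+K/\epsilon)$. Here $\epsilon=\alpha\mu_0$ is a fraction $\alpha$ of that arm's mean.

This guarantee compares the learner with a decision that is never revised. A deployed system, however, would usually continue to update. Anonymous (2026, Remark 1) consider one such baseline, the hybrid LCB rule that also uses online data, and set it aside. We take up the question that this leaves open: *how much regret does it cost to protect a baseline that keeps learning?*

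The difficulty is that the comparison is counterfactual. A frozen arm that is known to be poor stays poor, so leaving it earns budget. A learning baseline may be about to use the rewards of a poor arm to discover the best one. To find out, the learner may have to keep pulling an arm that it already knows to be poor.

Our contributions are as follows, and Table 1 collects the rates.

- **The guarantee of COPB extends to per-arm index rules.** Hybrid LCB, greedy, and any other rule that scores each arm from that arm's own data can be protected at price $\widetilde O(K/\epsilon)$.
- **It does not extend to all baselines.** For sub-Gaussian rewards and $\delta\le\epsilon$, the worst-case price is $\widetilde\Theta(K/\epsilon^2)$ under the conditions of Table 1. At horizon $K/\epsilon^2$, where a frozen baseline costs nothing in order, a learning baseline can force linear regret.
- **Gaussian rewards have their own rate.** Under the same conditions, the price is $\widetilde\Theta(K^{3/2}/\epsilon)$ when $\max\{\epsilon,\delta\}\le K^{-1/2}$. A learner can run the baseline while omitting about a $1/\sqrt K$ fraction of its pulls, and the resulting regret is optimal.

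| Baseline | Rewards | Price added to $\sqrt{KT}$ | Source |
|---|---|---|---|
| Frozen arm | sub-Gaussian | $K/\epsilon$ | Wu et al. (2016); Anonymous (2026) |
| Per-arm index rule | sub-Gaussian | at most $K/\epsilon$ | Theorem 1 |
| Worst algorithm | Gaussian | $\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta,\sqrt K\}$ | Theorems 2 and 4 |
| Worst algorithm | sub-Gaussian | $\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta\}$ | Theorems 2 and 3 |

Table 1: Price of protection, up to logarithms. Our upper bounds hold for all horizons and allocations. The last two rows are tight when $K\ge4$, $\epsilon,\delta\le c_0$, $T\ge K/\epsilon^2$, and each arm has at most $c_0/\epsilon$ offline samples, for a universal $c_0>0$.

The lower bounds use purpose-built baselines. They hold even if the learner knows the baseline's code and has unlimited computation.

**Organization.** Section 2 defines protection, Section 3 gives the algorithm, and Section 4 states the results. Section 5 concludes. Related work and all proofs are in Section 6.

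## 2 Problem Setup

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, $(x)_+=\max\{x,0\}$ and $\ell_T=\log(eT)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Tildes hide powers of $\log(KT/(\epsilon\delta))$. Throughout, $\epsilon,\delta\in(0,1/2]$.

### 2.2 Offline-to-Online Bandits with a Learning Baseline

Arm $i\in[K]$ has independent, identically distributed rewards with mean $\mu_i\in[0,1]$. In the *sub-Gaussian class* the rewards are 1-sub-Gaussian. In the *Gaussian class* they are $\mathcal N(\mu_i,1)$. Put $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. The learner receives a fixed number $N_i\ge0$ of offline samples from each arm and then plays $a_1,\dots,a_T$, with $T$ known. Its pseudo-regret is $R_t=\sum_{s\le t}\Delta_{a_s}$.

A *baseline* $\mathsf B$ is any algorithm for the same problem. Let $R_t^{\mathsf B}$ be its pseudo-regret when it is run alone.

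**Definition 1 (Protection).** A learner *$(\epsilon,\delta)$-protects* $\mathsf B$ on a class if, for every instance in the class and every $g:[T]\to\mathbb R$,
$$\mathbb P\big(\exists t\le T: R_t>g(t)+\epsilon t\big)\le 2\,\mathbb P\big(\exists t\le T: R_t^{\mathsf B}>g(t)\big)+\delta .$$

Protection holds whenever the two runs can be coupled so that $R_t\le R^{\mathsf B}_t+\epsilon t$ for all $t$, with probability $1-\delta$. This is the form of COPB's guarantee, so our lower bounds also apply to that form. Since means are at most one, retaining a $1-\alpha$ fraction of the baseline's reward implies the additive guarantee with $\epsilon=\alpha$.

We call $\mathsf B$ a *per-arm index rule* if it plays the arm of largest index, breaking ties by a fixed order, and each index is a function of that arm's own observations only. Hybrid LCB with a fixed confidence level is an example.

Let $\bar N_i(t)$ and $\widehat\mu_i(t)$ be the number and the mean of all samples of arm $i$ that the learner has before round $t$. An empty mean is zero. Define
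$$J=2\sqrt{\log(8KT^2/\delta)},\qquad \rho_i(t)=\frac{J}{\sqrt{\bar N_i(t)+1}},\qquad V=\frac{32KJ^2}{\epsilon},$$
$$U_i(t)=\widehat\mu_i(t)+\rho_i(t),\qquad L_i(t)=\max_{s\le t}\{\widehat\mu_i(s)-\rho_i(s)\},\qquad L^\star(t)=\max_iL_i(t).$$
The usual hybrid UCB regret term is
$$W(u)=\max_{u_i\ge0,\ \sum_iu_i\le u}\ 4J\sum_i\big(\sqrt{N_i+u_i}-\sqrt{N_i}\big)\ \le\ 4J\sqrt{Ku}.$$
Up to a constant, $W(T)$ is the water-filling term in Theorem 3 of Anonymous (2026).

## 3 Conservative Optimism with a Simulated Baseline

The algorithm keeps a private copy of the baseline, which advances only in fallback rounds. As in Wu et al. (2016) and COPB, a budget decides when to explore. The variable $C$ bounds the regret spent on exploration. The variable $S$ records certified savings relative to the copy. Write $C_t,S_t$ for their values after round $t$.

> **Algorithm 1**
>
> **Require:** $T,\epsilon,\delta$, offline data, baseline $\mathsf B$, a fallback rule.
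>
> Start a copy of $\mathsf B$ on the offline data, and set $C=S=0$.
>
> **For** $t=1,\dots,T$:
> 1. Choose $A_t\in\arg\max_iU_i(t)$ and set $c_t=2\rho_{A_t}(t)$.
> 2. If $C+c_t\le\epsilon t/2+S$, play $A_t$ and add $c_t$ to $C$.
> 3. Otherwise $t$ is a *fallback round*: apply the fallback rule.

We use four fallback rules. In a fallback round, let $b_t$ be the arm that the copy requests, and let $\widehat\Delta_t=(L^\star(t)-U_{b_t}(t))_+$ be its certified gap.

**Follow.** Play $b_t$ and give the reward to the copy.

**Quit.** Draw $Z$ uniformly from $(0,V\ell_T/\delta]$ at the start. Use Follow until the certified gaps of the fallback rounds sum to at least $Z$. In all later rounds play $A_t$, regardless of the budget.

**Amplify.** Let $m=\lceil4\log(2/\delta)\sqrt{2K\ell_T}\rceil$. The copy's $n$-th request for arm $i$ is *free* if $m+1$ divides $n$, and *paid* otherwise.

- On a paid request, play $i$ and give the copy the reward plus $\xi_{i,n}$.
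- On a free request, give the copy the average reward of the earlier paid requests for $i$, plus $\xi_{i,n}$. Play an arm maximizing $L_j(t)$ if $\widehat\Delta_t>0$, and play $i$ otherwise. Add $\widehat\Delta_t$ to $S$.

Apart from the noise $\xi$, the first $T$ answers for an arm are a fixed linear function $\Psi$ of its paid rewards. Let $\Pi$ be the orthogonal projector onto $\mathrm{range}(\Psi)^\perp$. The vectors $\xi_i\sim\mathcal N(0,\Pi)$ are drawn independently before round one. Because the noise is drawn in advance, no answer ever has to be revised.

**Prune** (for per-arm index rules). Maintain a threshold $\theta$. In a fallback round, permanently delete from the copy every arm with $U_i(t)<\theta$. Play the surviving arm with the largest index in the copy, and give the copy the reward. If no arm survives, play arbitrarily.

To set $\theta$, let $p=\lceil\log_2(2T/\delta)\rceil$ and $H=4p^2V\ell_T$. Epoch $e\ge0$ consists of the rounds in $[2^e,2^{e+1})$. It has parameters $h_e=H2^{-e}$ and $D_e=\epsilon2^e/(8p)$, and its fallback rounds are divided into at most $p$ consecutive *attempts*.

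- In the first round $t_0$ of attempt $r$, set $\theta=L^\star(t_0)-\zeta$, with $\zeta$ uniform on $[h_e(2-\frac rp),\,h_e(2-\frac{r-1}p)]$.
- Charge each fallback round $(\theta-\widehat\mu_{a_t}(t)+\rho_{a_t}(t))_+$.
- An attempt $r<p$ ends once its total charge exceeds $D_e$. Every attempt ends when its epoch does.

The threshold never decreases, since $L^\star$ is nondecreasing and $\zeta$ is nonincreasing.

**Remark 1.** Follow, Quit and Amplify need only black-box access to $\mathsf B$. Only Amplify uses the factor $2$ in Definition 1. The other rules give the coupled guarantee.

## 4 Regret Analysis

The regret upper bounds below hold with probability at least $1-\delta/T$. They therefore also hold in expectation, after adding one.

**Theorem 1 (Per-arm index rules).** *For every per-arm index rule $\mathsf B$, Prune $(\epsilon,\delta)$-protects $\mathsf B$ on the sub-Gaussian class, and*
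$$\boxed{R_T\le W(T)+18p^2\ell_T^2V=W(T)+\widetilde O(K/\epsilon).}$$

**Theorem 2 (Arbitrary baselines).** *For every baseline $\mathsf B$, Follow and Quit $(\epsilon,\delta)$-protect $\mathsf B$ on the sub-Gaussian class, and Amplify does so on the Gaussian class. With $T_\epsilon=\sum_i(8J/\epsilon-\sqrt{N_i})_+^2$,*
$$\boxed{R_T-W(T)\lesssim\begin{cases}T_\epsilon=\widetilde O(K/\epsilon^2)&\text{for Follow},\\ V\ell_T/\delta=\widetilde O(K/(\epsilon\delta))&\text{for Quit},\\ (m+\ell_T)V=\widetilde O(K^{3/2}/\epsilon)&\text{for Amplify}.\end{cases}}$$

In the lower bounds, $c_0>0$ is a sufficiently small universal constant.

**Theorem 3 (Sub-Gaussian lower bound).** *Let $\epsilon,\delta\le c_0$ and $2\le k\le K-1$. Suppose that at least $k$ arms have $N_i\le c_0/\epsilon^2$ and that $T\ge k/\epsilon^2$. There is a deterministic baseline such that every learner that $(\epsilon,\delta)$-protects it on the sub-Gaussian class satisfies, on some instance of that class,*
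$$\boxed{\mathbb E R_T\gtrsim\frac k\epsilon\min\Big\{\frac1\epsilon,\frac1\delta\Big\}.}$$

**Theorem 4 (Gaussian lower bound).** *Let $K\ge4$, $\epsilon,\delta\le c_0$, $\max_iN_i\le c_0/\epsilon$ and $T\ge K/\epsilon^2$. Put $\lambda=\log(K/\epsilon)$. There is a deterministic baseline such that every learner that $(\epsilon,\delta)$-protects it on the Gaussian class satisfies, on some instance of that class,*
$$\boxed{\mathbb E R_T\gtrsim\sqrt{KT}+\frac K\epsilon\min\Big\{\frac1{\epsilon\lambda},\frac1\delta,\sqrt{\frac K\lambda}\Big\}.}$$

The $\sqrt{KT}$ term holds for every learner (Section 6.8). Choosing the best rule in Theorem 2 therefore gives the following.

**Corollary 1 (Minimax regret).** *Under the assumptions of Theorem 4, with the infimum over learners that $(\epsilon,\delta)$-protect $\mathsf B$,*
$$\sup_{\mathsf B}\ \inf\ \sup_{\text{instances}}\mathbb ER_T=\begin{cases}\widetilde\Theta\big(\sqrt{KT}+\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta\}\big)&\text{on the sub-Gaussian class},\\[2pt] \widetilde\Theta\big(\sqrt{KT}+\frac K\epsilon\min\{\frac1\epsilon,\frac1\delta,\sqrt K\}\big)&\text{on the Gaussian class}.\end{cases}$$

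**Overall intuition.** A learner can leave the baseline for good once it has a lead of about $K/\epsilon$, because $\sqrt{Kt}\le K/\epsilon+\epsilon t$. Exact imitation produces no lead. With general rewards, the learner must then wait about $K/\epsilon^2$ rounds, or gamble its failure probability on a random departure time. With Gaussian rewards, it can save a $1/\sqrt K$ fraction of the baseline's regret. It obtains the lead once the baseline has lost about $K^{3/2}/\epsilon$.

**Role of $\delta$.** The failure probability enters COPB's regret only logarithmically. Against a learning baseline it can enter linearly, until one of the other terms in the minimum takes over.

**Benefit of offline data.** All our upper bounds retain the hybrid UCB term. When $\delta\le\epsilon$, the bounds for Follow and in Theorem 3 both charge about $1/\epsilon^2$ for each arm with fewer than about $1/\epsilon^2$ offline samples. Their coverage thresholds differ by a logarithmic factor.

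**Comparison with Anonymous (2026).** Theorem 1 strengthens the comparator from offline LCB to hybrid LCB at the same worst-case order. Theorems 3 and 4 show that no algorithm does this for every baseline. That paper also motivates its budget by the weaknesses of a static switching time. For the worst baseline, with sub-Gaussian rewards and $\delta\le\epsilon$, a static switch already attains the rate of Corollary 1. Indeed, $4J\sqrt{Ku}\le\epsilon u+4KJ^2/\epsilon$, so it is safe to run $\mathsf B$ for $\lceil4KJ^2/\epsilon^2\rceil$ rounds and UCB afterwards.

**Relation to Axelrod et al. (2020).** They showed that a batch of $n$ Gaussian samples in dimension $d$ can be enlarged by order $n/\sqrt d$ samples, and no more, within constant total variation. Their procedure adds noisy copies of the empirical mean and shifts the old samples to remove correlations. Amplify is a sequential version of that idea, valid for adaptive requests. Their impossibility result does not by itself give Theorem 4, because their verifier knows the true distribution and a baseline does not.

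## 5 Conclusion

The price $K/\epsilon$ of protecting a frozen arm survives, up to logarithms, when the baseline learns about each arm separately. For baselines that use one arm's rewards to reason about another, the price can be polynomially larger. Corollary 1 determines it in the worst case, and the answer depends on the reward family. We have not determined the minimax rate for $T<K/\epsilon^2$, or for Gaussian rewards with large offline samples. The baseline of Theorem 4 searches exponentially large codebooks, and we do not know whether an efficient baseline can be equally hard to protect.

## 6 Appendix

### 6.1 Related Work

**Conservative exploration.** Wu et al. (2016) and Yang et al. (2022) give upper and lower bounds of order $K/\epsilon$ for a fixed baseline. Lattimore (2015) characterizes the cost of favouring a fixed arm. Cheng (2026) treats baseline actions that are observed but have unknown means. Sentenac et al. (2025) play hybrid LCB in fallback rounds, but measure their budget against a benchmark fixed at time zero. Chandak et al. (2026) study the linear offline-to-online problem. Our comparator is the unobserved trajectory that the baseline would have produced alone.

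**Combining algorithms.** Sani et al. (2014) protect a learning algorithm under full information, where simulating it is free. Under bandit feedback, corralling methods (Agarwal et al., 2017; Cutkosky et al., 2020; Arora et al., 2021) work from stability assumptions or regret bounds for the base algorithms. We assume neither.

**Techniques.** Theorem 3 uses the secret-sharing scheme of Shamir (1979). Theorem 4 uses threshold decoding (Shannon, 1957) and soft covering (Wyner, 1975), with the doubly exponential concentration studied by Cuff (2016). Its $\sqrt K$ reflects the square-root width of the decoding threshold (Polyanskiy et al., 2010). The extra requirement here is that covering hold against an adaptive sampler who knows the code.

### 6.2 Properties of the Budget

Let $\mathcal E$ be the event that $|\widehat\mu_i(t)-\mu_i|\le\rho_i(t)$ for all $i$ and all $t\le T$. Each arm has at most $T$ relevant sample counts, and each count fails with probability at most $2e^{-J^2/4}$. Hence $\mathbb P(\mathcal E^c)\le\delta/(4T)$ for any learner.

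Summing arm by arm shows that any set of $u$ rounds satisfies
$$\sum 2\rho_{a_t}(t)\le W(u).\tag{1}$$
This remains true if the last action is replaced by the candidate $A_t$. On $\mathcal E$ we have $U_{A_t}(t)\ge\mu^\star$, so
$$\Delta_{A_t}\le c_t,\qquad L^\star(t)\ge\mu^\star-c_t.\tag{2}$$
In particular, the UCB rounds contribute at most $W(T)$ to the regret.

**Lemma 1.** *As long as the budget test is in force, $C_t\le\epsilon t/2+S_t$. Every fallback round $t$ satisfies $t\le T_\epsilon$ and $S_{t-1}\le W(T_\epsilon)\le V$. On $\mathcal E$ it also satisfies*
$$\mu^\star-L^\star(t)\le V/t,\qquad \widehat\Delta_t\le\Delta_{b_t}\le\widehat\Delta_t+V/t+2\rho_{b_t}(t).\tag{3}$$

*Proof.* The first claim follows from the test, since $S$ never decreases. In a fallback round with $u-1$ earlier UCB rounds, (1) gives
$$\epsilon t/2+S_{t-1}<C_{t-1}+c_t\le W(u),\qquad u\le t.$$
Maximizing a quadratic in $\sqrt{N_i+u_i}$ gives
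$$4J(\sqrt{N_i+u_i}-\sqrt{N_i})-\tfrac\epsilon4u_i\le\tfrac\epsilon4(8J/\epsilon-\sqrt{N_i})_+^2 .$$
Thus $W(u)\le\epsilon(u+T_\epsilon)/4$, and so $t\le T_\epsilon$. Since $T_\epsilon\le64KJ^2/\epsilon^2$, we have $W(T_\epsilon)\le V$.

The smallest of the $u$ terms in $C_{t-1}+c_t$ is at most $4J\sqrt{K/u}$. This is at most $V/t$, because $4J\sqrt{Ku}>\epsilon t/2$. Now (2) and the monotonicity of $L^\star$ give the first part of (3). The second part follows from $\mu_i\le U_i(t)\le\mu_i+2\rho_i(t)$. ∎

**Coupling.** Read the rewards that feed the copy from one i.i.d. tape per arm, and all other rewards from independent tapes. Let $\widetilde R_1,\dots,\widetilde R_T$ be the regret of the unpruned copy when it is run for $T$ steps on its tapes. For Amplify, these are the transformed tapes. For the other rules, $\widetilde R$ has exactly the law of $R^{\mathsf B}$. Let $v(t)\le t$ count the fallback rounds up to $t$, so that $\widetilde R_{v(t)}\le\widetilde R_t$.

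### 6.3 Proof of Theorem 1

**Regret.** On $\mathcal E$ we have $\theta\le\mu^\star$, so an optimal arm is never deleted. A fallback action in epoch $e$ has $U_{a_t}(t)\ge\theta$. By (3),
$$\Delta_{a_t}\le(V+2H)2^{-e}+2\rho_{a_t}(t)\le(2V+4H)/t+2\rho_{a_t}(t).$$
Summing, and applying (1) to all rounds, gives $R_T\le W(T)+(2V+4H)\ell_T$, as required.

**The shortfall below the threshold is small.** Put $\rho_{i,n}=J/\sqrt{N_i+n}$ and
$$\Phi(\theta)=\sum_i\sum_{n=1}^T2\rho_{i,n}\mathbf 1\{|\theta-\mu_i|\le2\rho_{i,n}\}.$$
A round with positive charge has $|\theta-\widehat\mu_{a_t}(t)|\le\rho_{a_t}(t)$, and its charge is at most $2\rho_{a_t}(t)$. On $\mathcal E$, the total charge of an attempt is therefore at most $\Phi(\theta)$.

We have $\int\Phi\le8KJ^2\ell_T=\epsilon V\ell_T/4$. Given the past, a new threshold is uniform on an interval of length $h_e/p$. By Markov's inequality, it has $\Phi(\theta)>D_e$ with conditional probability at most $2p^2V\ell_T/H=1/2$. Outside an event of probability $T2^{-p}\le\delta/2$, no epoch draws $p$ such thresholds. Then, on $\mathcal E$, no $p$-th attempt exceeds its cap.

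The shortfall $(\theta-\mu_{a_t})_+$ is at most the charge and at most one. It is zero if $h_e\ge1$. If $h_e<1$, then $D_e\ge1$, so each attempt has total shortfall at most $D_e+1\le2D_e$. Writing $\theta_s$ for the threshold in round $s$, we obtain
$$\sum_{\text{fallback }s\le t}(\theta_s-\mu_{a_s})_+\le\sum_{e:\,2^e\le t}2pD_e\le\epsilon t/2.\tag{4}$$

**Comparison with the unpruned run.** Label each pull by its arm and tape position. Fix $t$. Let $\mathcal A$ be the first $v(t)$ pulls of the pruned copy, and let $\mathcal B$ be the first $v(t)$ pulls of the unpruned copy. Suppose that they differ. Let $s$ be the round of the first pull in $\mathcal A\setminus\mathcal B$, and let $j$ be its arm.

We claim that any arm $i$ with a pull in $\mathcal B\setminus\mathcal A$ has been deleted by round $s$. Note that $i\ne j$, since both runs read prefixes of each tape. While $i$ and $j$ are both available, an index rule orders their pulls in a way that depends only on their own data. If $i$ survived through round $s$, then the pruned run up to $s$ and the run $\mathcal B$, both restricted to $\{i,j\}$, would be prefixes of one sequence. This is impossible, because each contains a pull that the other lacks.

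Hence, on $\mathcal E$, every pull in $\mathcal B\setminus\mathcal A$ has mean at most $\theta_s$. The set $\mathcal A\setminus\mathcal B$ has the same size, and its pulls are made at thresholds of at least $\theta_s$. By (4), the regret of $\mathcal A$ is at most $\widetilde R_{v(t)}+\epsilon t/2$. Adding $C_t\le\epsilon t/2$ gives $R_t\le\widetilde R_t+\epsilon t$ for all $t$, with probability at least $1-\delta$. ∎

### 6.4 Proof of Theorem 2: Follow and Quit

For Follow, on $\mathcal E$,
$$R_t\le\widetilde R_{v(t)}+C_t\le\widetilde R_t+\epsilon t/2 .$$
There are at most $T_\epsilon$ fallback rounds, which gives the regret bound.

For Quit, put $z=V\ell_T/\delta$. By (1) and Lemma 1, the fallback regret on $\mathcal E$ is at most $(z+1)+V\ell_T+V\lesssim z$.

To prove protection, let $\tau$ be the round after which Quit departs. Couple Quit with a run of Follow that agrees with it through round $\tau$ and continues to $T$. This reference run is independent of $Z$. Assume that $\mathcal E$ holds for both runs, which fails with probability at most $\delta/2$. Let $v(t)$ refer to the reference run, and let $G_t$ be the sum of its certified gaps up to $t$.

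Call a round $s$ *bad* if some $t\in(s,T]$ satisfies
$$G_t-G_s+\epsilon t/2<4J\sqrt{K(t-s)}.$$
The guarantee of Follow covers all rounds before departure. If $\tau$ is not bad, then for $t>\tau$, (1)–(3) give
$$R_t\le\widetilde R_{v(\tau)}+\frac{\epsilon\tau}2+4J\sqrt{K(t-\tau)}\le\widetilde R_{v(\tau)}+G_t-G_\tau+\epsilon t\le\widetilde R_{v(t)}+\epsilon t.$$

It remains to show that $\tau$ is rarely bad. We use the covering argument behind the weak-type maximal inequality. Take the first bad round $s_1$ and a witness $t_1$, then the first bad round $s_2>t_1$ and a witness $t_2$, and so on. The intervals $[s_r,t_r]$ are disjoint and cover all bad rounds. Using $\widehat\Delta_{s}\le1$ and $x-y\le x^2/(4y)$,
$$G_{t_r}-G_{s_r-1}\le5J\sqrt{K(t_r-s_r)}-\frac{\epsilon t_r}2\le\frac V2\cdot\frac{t_r-s_r}{t_r}.$$
The last fractions sum to at most $\sum_{n\le T}1/n\le\ell_T$. Given the reference run, $\tau=s$ has probability at most $(G_s-G_{s-1})/z$. So $\tau$ is bad with probability at most $V\ell_T/(2z)=\delta/2$. ∎

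### 6.5 Proof of Theorem 2: Amplify

We use Lemma 1 of Laurent and Massart (2000). For weights $e_j\ge0$, independent standard normal $Z_j$ and $x>0$, each of the events
$$\sum_je_j(Z_j^2-1)>2\|e\|_2\sqrt x+2\|e\|_\infty x,\qquad \sum_je_j(Z_j^2-1)<-2\|e\|_2\sqrt x\tag{5}$$
has probability at most $\exp(-x)$.

**Lemma 2 (Sequential amplification).** *Let $Q$ be the joint law of the $K$ transformed tapes, and let $P$ be the law of $K$ genuine Gaussian tapes of length $T$. Then $Q(E)\le2P(E)+\delta/2$ for every event $E$.*

*Proof.* The transformed tape of arm $i$ is $\Psi X_i+\xi_i$, where $X_i\sim\mathcal N(\mu_i\mathbf 1,I)$. Every row of $\Psi$ sums to one, so this tape has law $\mathcal N(\mu_i\mathbf 1,\Psi\Psi^\top+\Pi)$.

The paid rows of $\Psi$ form an identity matrix. The $b$-th free row $\psi_b$ averages the first $bm$ coordinates. Hence $\Psi^\top\Psi=I+\sum_b\psi_b\psi_b^\top$, and
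$$\Big\|\sum_b\psi_b\psi_b^\top\Big\|_F^2=\sum_{b,b'}\langle\psi_b,\psi_{b'}\rangle^2=\sum_{b,b'}\frac1{m^2\max(b,b')^2}\le\frac{2\ell_T}{m^2}.$$
The eigenvalues of $\Psi\Psi^\top+\Pi$ are those of $\Psi^\top\Psi$, together with ones. So $Q$ has the same mean as $P$, and its covariance has eigenvalues $1+e_j$ with $e_j\ge0$ and
$$\kappa:=\|e\|_2\le\frac{\sqrt{2K\ell_T}}m\le\frac1{4x},\qquad x:=\log(2/\delta)\ge1 .$$
Under $Q$, in an eigenbasis,
$$\log\frac{dQ}{dP}=\frac12\sum_j\big(e_jZ_j^2-\log(1+e_j)\big)\le\frac12\sum_je_j(Z_j^2-1)+\frac{\kappa^2}4 .$$
By (5), with probability at least $1-\delta/2$ this is at most $\kappa\sqrt x+\kappa x+\kappa^2/4<\log2$. ∎

**Protection.** On $\mathcal E$, the arm played on a free request has gap at most $\Delta_{b_t}-\widehat\Delta_t$. Therefore
$$R_t\le\widetilde R_{v(t)}-S_t+C_t\le\widetilde R_t+\epsilon t/2.$$
The offline data and the baseline's random seed are independent of the tapes. Condition on them, apply Lemma 2 to the event $\{\exists t:\widetilde R_t>g(t)\}$, and average. Adding $\mathbb P(\mathcal E^c)$ gives Definition 1.

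**Regret.** Group each arm's requests into blocks of $m+1$. On $\mathcal E$, the fallback regret is at most
$$\widetilde R_{v(T)}\le Km+(m+1)\sum_{\text{free }t}\Delta_{b_t}.$$
We bound the three terms that (3) gives for the last sum.

- The certified gaps sum to $S_T\le V+1$, by Lemma 1.
- The $n$-th free request overall occurs at a time $t\ge n(m+1)$. So the terms $V/t$ sum to at most $V\ell_T/(m+1)$.
- The radius at a free request is at most the radius at each of the $m$ paid requests in its block. By (1), the terms $2\rho_{b_t}(t)$ sum to at most $W(T_\epsilon)/m\le V/m$.

The fallback regret is thus at most $Km+(m+1)(V+1)+V\ell_T+2V\lesssim(m+\ell_T)V$. ∎

### 6.6 A Reduction for the Lower Bounds

Both constructions hide the name of the best arm in the rewards of poor arms. The name becomes readable at a time that the learner cannot foresee.

Divide the arms into $k\ge2$ *challengers* and the remaining *signal arms*. Set
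$$\gamma=12\epsilon\le\tfrac14,\qquad T_0=\lfloor k/(400\gamma^2)\rfloor .$$
Assume that $T\ge T_0$ and that $N_j\le1/(200\gamma^2)$ for every challenger. Fix integers $1\le w\le\epsilon T_0$ and $1\le q\le1/(4\epsilon)$, and put $\eta=1/(100q)$. Let $M$ be the learner's number of signal pulls in rounds $1,\dots,T_0$. A *history event* is one determined by the learner's data and actions through round $T_0$.

Let $\pi_0$ and $\pi_{r,j}$, for $r\in[q]$ and challengers $j$, be priors on the reward laws of the signal arms. A draw is *regular* if every signal mean is within $1/(8q)$ of $1/2$. Define three mixtures.

- Under $P_0$, the signal arms are drawn from $\pi_0$ and all challengers are $\mathcal N(3/4,1)$.
- Under $P'_{r,j}$, the signal arms are drawn from $\pi_{r,j}$ instead.
- Under $P_{r,j}$, in addition, challenger $j$ has mean $3/4+\gamma$.

**Lemma 3.** *Suppose that $\delta\le\eta$, that a draw from $\pi_0$ is regular with probability at least $0.9$, and that the following hold.*

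*(i) For all $r,j$, with $P_{r,j}$-probability at least $1-\eta$, the draw is regular and $\mathsf B$ plays signal arms for at most $(r+1)w$ rounds and then only arm $j$.*

*(ii) For every learner there is a history event $F$ with $P_0(F)\ge0.9$ such that $P'_{r,j}(E)\ge P_0(E)/4$ for all $r,j$ and all history events $E\subseteq F\cap\{M<rw\}$.*

*Then every learner that $(\epsilon,\delta)$-protects $\mathsf B$ on the regular instances has $\mathbb ER_{T_0}\ge qw/80$ on one of them.*

*Proof.* Suppose not. Under $P_0$, regular signal arms have gap at least $1/8$. Markov's inequality gives $P_0(M\ge qw)\le0.1+0.1$, so $P_0(F,\ M<qw)\ge0.7$.

On every path, at least half of the challengers are pulled at most $\min\{T_0/2,\,2T_0/k\}$ times by round $T_0$. Hence there is a fixed $j$ that has this property, together with $F$ and $M<qw$, with $P_0$-probability at least $0.35$. On that event, arm $j$ has been observed $n\le1/(100\gamma^2)$ times, including offline samples.

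The likelihood ratio for raising its mean by $\gamma$ is $\Lambda=\exp(\gamma Y_n-n\gamma^2/2)$, where $Y$ is a standard Gaussian random walk under $P_0$. By Kolmogorov's inequality, $|\gamma Y_n|<1/2$ for all such $n$, except with probability $0.04$. In that case $\Lambda\ge1/2$.

Splitting according to $M$, we find $r\in[q]$ and a history event $E\subseteq F$ with $P_0(E)\ge0.3/q$ on which
$$(r-1)w\le M<rw,\qquad\Lambda\ge\tfrac12,\qquad j\text{ is pulled at most }T_0/2\text{ times}.$$
By (ii), $P_{r,j}(E)\ge\frac12P'_{r,j}(E)\ge0.3/(8q)>3\eta$.

Now consider a regular draw under $P_{r,j}$. Put $\Delta=1/4+\gamma\le1/2$, and take the constant function $g=(r+1)w(\Delta+\frac1{8q})$. When $\mathsf B$ behaves as in (i), its regret never exceeds $g$. On $E$ we have $M\le qw\le T_0/4$, so the learner pulls suboptimal challengers at least $T_0/4$ times. Therefore
$$R_{T_0}-g\ge(r-1)w\Big(\Delta-\frac1{8q}\Big)+\frac{\gamma T_0}4-g\ge3\epsilon T_0-\frac54w>\epsilon T_0 .$$
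Apply Definition 1 to each regular draw and average. By (i), which also accounts for irregular draws, $P_{r,j}(E)\le2\eta+\delta\le3\eta$. This is a contradiction. ∎

### 6.7 Proof of Theorem 3

Take $k$ arms with $N_i\le c_0/\epsilon^2$ as challengers, and relabel so that arm 1 is a signal arm. Any other signal arms return the constant $1/2$. Put
$$w=\lfloor\epsilon T_0\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac1{4\epsilon},\frac1{100\delta}\Big\}\Big\rfloor,\qquad d_r=N_1+rw .$$
For small $c_0$, the assumptions of Section 6.6 hold, $w\ge2$, and $w\asymp k/\epsilon$.

**Instances.** Let $\mathbb F$ be a large finite field, and name the challengers by distinct nonzero elements. Fix an injection $\iota:\mathbb F^2\to(0,1/2]$. For a polynomial $f$ over $\mathbb F$, arm 1 returns $\frac12\pm\iota(x,f(x))$, with $x$ uniform on $\mathbb F\setminus\{0\}$ and an independent fair sign. This reward lies in $[0,1]$, has mean $1/2$, and reveals the point $(x,f(x))$. Every such draw is regular.

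Under $\pi_{r,j}$, $f$ is uniform among polynomials of degree at most $d_r$ with $f(0)=j$. Under $\pi_0$, it is uniform among those of degree at most $d_q$ with $f(0)=0$.

**Baseline.** The baseline pulls arm 1. After $(r+1)w$ pulls, for each $r\in[q]$, it checks whether the points seen have distinct abscissae and lie on a polynomial of degree at most $d_r$. If so, and if the constant term names a challenger, it commits to that arm.

**Condition (i).** At check $r$ the baseline has at least $d_r+2$ points. If the interpolant of the first $d_r+1$ points differs from $f$, it agrees with $f$ at the next abscissa with probability at most $d_q/(|\mathbb F|-1)$. For large enough $\mathbb F$, with probability at least $1-\eta$, all abscissae are distinct and no wrong polynomial passes a check. Under $P_{r,j}$, the baseline then commits to $j$ by check $r$.

**Condition (ii).** Under either $\pi_0$ or $\pi_{r,j}$, the values of $f$ at any $d_r$ distinct nonzero points are independent and uniform. So the first $d_r$ samples of arm 1 have the same law under both priors. On $\{M<rw\}$ the learner sees no further samples of that arm. Thus $P'_{r,j}$ and $P_0$ agree on history events within $\{M<rw\}$, and $F$ can be the whole space.

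Lemma 3 gives $\mathbb ER_T\ge qw/80$. ∎

### 6.8 Proof of Theorem 4

For $n\ge K-1$, every algorithm without offline data has expected regret at least $\sqrt{(K-1)n}/27$ over $n$ rounds on some instance of the Gaussian class (Lattimore and Szepesvári, 2020, Theorem 15.2). Collecting our offline sample online would cost at most $c_0K/\epsilon\le c_0\sqrt{KT}$. Hence every learner has worst-case regret $\gtrsim\sqrt{KT}\ge K/\epsilon$.

Take $d=\lfloor K/2\rfloor$ signal arms and $k=K-d$ challengers. Set
$$x=20\lambda,\qquad w=d\lfloor\epsilon T_0/d\rfloor,\qquad q=\Big\lfloor\min\Big\{\frac{\sqrt{d/x}}{192},\ \frac w{128dx},\ \frac1{100\delta}\Big\}\Big\rfloor .$$
For small $c_0$, we have $w\asymp K/\epsilon$ and $w\le d/\epsilon$, and the signal arms have at most $w/2$ offline samples in total. If $q=0$, the minimum in the theorem is $O(1)$, and the first paragraph suffices. So assume $q\ge1$. Then $x\le d$ and $q\le\min\{K,1/(4\epsilon)\}$. It remains to verify the conditions of Lemma 3.

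**Step 1: the null prior.** Under $\pi_0$, the signal means are $\frac12+\nu_i$, where $\nu\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma^2=d/(qw)$. A draw is irregular with probability at most $2d\exp(-w/(128qd))\le2de^{-x}<0.1$.

Let $y$ consist of $n_i$ samples from each signal arm $i$, and let $p(y)$ be its marginal density under $\pi_0$. Define
$$\imath(\nu;y)=\log\frac{p(y\mid\nu)}{p(y)},\qquad I(y)=\frac12\sum_i\log(1+n_i\sigma^2).$$
The first quantity is the log ratio of the Gaussian posterior density to the prior density. Hence
$$\imath(\nu;y)=I(y)+\tfrac12\|\nu/\sigma\|^2-\tfrac12\|\nu^\circ\|^2,$$
where $\nu^\circ$ is $\nu$ standardized by its posterior mean and variances.

Adaptive sampling does not change the posterior formula. So under $P_0$, for any sampling rule, both squared norms have the $\chi^2_d$ law. With $a=4\sqrt{dx}\ge x$, (5) gives
$$P_0\big(|\imath(\nu;y)-I(y)|>a\big)\le4e^{-x}.\tag{6}$$

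Define
$$I_r^-=\frac d2\log\Big(1+\frac{r+1/2}q\Big),\qquad I_r^+=\frac d2\log\Big(1+\frac{r+1}q\Big).$$
By concavity, $I(y)\le I_r^-$ whenever $y$ has at most $(r+\frac12)w$ samples. For $(r+1)w$ equally allocated samples, $I(y)=I_r^+$. Moreover, for $r\in[q]$,
$$I_r^+-I_r^-\ge\frac d{12q}\ge4a.\tag{7}$$

**Step 2: the baseline.** For each $(r,j)$, draw a codebook $\mathcal C_{r,j}$ of $m_r=\lceil\exp(I_r^-+2a)\rceil$ words. All words are drawn independently from $\pi_0$. Let $\pi_{r,j}$ be uniform on $\mathcal C_{r,j}$.

The baseline cycles through the signal arms. After $(r+1)w$ pulls, for each $r\in[q]$, it examines its online data $y$. If some word $\nu'\in\bigcup_j\mathcal C_{r,j}$ has $\imath(\nu';y)\ge I_r^+-a$, it commits to the challenger of the first such word.

We bound the failure probability in (i), averaged over the codebooks. The true word has law $\pi_0$. By (6), it misses its threshold with probability at most $4e^{-x}$. Every other word is independent of the reward tapes, and $\int e^{\imath(\nu';y)}\pi_0(d\nu')=1$ for each $y$. By Markov's inequality and (7), any one codebook $\mathcal C_{r',j'}$ contains a wrong word that passes with probability at most
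$$m_{r'}e^{-(I_{r'}^+-a)}\le2e^{-a}\le2e^{-x}.$$
Including irregular draws, the average failure probability is at most $(4+2qk+2d)e^{-x}\le4K^2e^{-x}$. By Markov's inequality and a union bound over $(r,j)$, the codebooks violate (i) with probability at most $400K^5e^{-x}\le1/4$.

**Step 3: covering for all sample counts at once.** Define
$$\Gamma_{r,j}(y)=\frac1{m_r}\sum_{\nu'\in\mathcal C_{r,j}}e^{\imath(\nu';y)},\qquad \beta(y)=\int e^{\imath(\nu';y)}\mathbf 1\{\imath(\nu';y)\le I(y)+a\}\,\pi_0(d\nu').$$
On a history with signal data $y$, the likelihood ratio $dP'_{r,j}/dP_0$ equals $\Gamma_{r,j}(y)$, because the learner's action probabilities cancel. The number $\beta(y)$ is the posterior probability, under $\pi_0$, that $\imath(\nu;y)\le I(y)+a$.

Fix $y$ with at most $(r+\frac12)w$ samples and $\beta(y)\ge1/2$. Truncate the terms of $\Gamma_{r,j}(y)$ as in the definition of $\beta$. The truncated terms are independent, lie in $[0,e^{I_r^-+a}]$, and have mean $\beta(y)$. By the multiplicative Chernoff bound, $\Gamma_{r,j}(y)<1/4$ with probability at most $\exp(-e^a/16)$ over the codebooks.

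Give each signal arm a tape that lists its offline samples and then its online samples. Let $\mathcal X$ be the event that $\Gamma_{r,j}(y)\ge1/4$ for all $r,j$ and all collections $y$ of tape prefixes that have at most $(r+\frac12)w$ samples and $\beta(y)\ge1/2$. This event does not involve a learner. For any fixed tapes, it fails with probability at most
$$qk\,(3qw)^d\exp(-e^a/16)\le1/100,$$
since $e^a\ge(K/\epsilon)^{20}$, $q,k,d\le K$ and $w\le K/\epsilon$. By Fubini's theorem and Markov's inequality, the codebooks satisfy $P_0(\mathcal X^c)\le1/20$ with probability at least $4/5$. Fix codebooks that satisfy both this and (i). The baseline is now deterministic.

**Step 4: an arbitrary learner.** Take any learner, which may depend on the fixed codebooks, and let $y$ be its signal data after round $T_0$. By (6), $\mathbb E_0[1-\beta(y)]\le4e^{-x}$, so $P_0(\beta(y)<1/2)\le1/20$. If $M<rw$, then $y$ has at most $(r+\frac12)w$ samples. Thus the history event
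$$F=\{\Gamma_{r,j}(y)\ge1/4\text{ for all }j\text{ and all }r\in[q]\text{ with }M<rw\}$$
contains $\mathcal X\cap\{\beta(y)\ge1/2\}$ and has $P_0(F)\ge0.9$. This proves (ii).

Lemma 3 gives $\mathbb ER_T\ge qw/80$ on some Gaussian instance. Together with the $\sqrt{KT}$ bound, this proves the theorem. ∎
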